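# THE LIMITS OF ADAPTATION TO HIGH SPATIAL INHOMOGENEITY USING LOG-CONCAVE PRIORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Fan, Hall, Martin and Patil showed that a wavelet threshold estimator, tuned to the smooth part of a curve, loses only a logarithmic factor at a spike whose frequency $\omega$ grows with sample size $n$. Soft thresholding is a posterior mode under a log-concave prior. We determine how much of this property the posterior mean can retain when the prior may be any log-concave measure. The setting is equispaced regression with Normal errors of known variance, and an $r$-smooth curve carrying one spike of height bounded away from zero and frequency $\omega=n^\alpha$, $0<\alpha<1$. If the posterior mean converges at the optimal rate on the background, then the least possible worst-case pointwise mean squared error is, up to factors $n^{o(1)}$,

$$(\omega/n)^{2r/(2r+1)}+\min\{1,\ \omega^{3/2}n^{-(4r+3)/(4r+2)}\}.$$

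Thus a polynomial penalty can be avoided exactly when $\alpha\le 3/(2r+3)$. One explicit prior attains the bound at all frequencies. The lower bound rests on a dimension-free constrained risk inequality. It also shows that, for spikes of suitable frequency and unknown location, no log-concave prior gives a posterior mean with average squared error of smaller order than $n^{-3/4}$, or a posterior contracting faster than $n^{-1/3}$.

*Key words and phrases:* Constrained risk inequality, convergence rate, Laplace prior, local adaptivity, self-concordance, wavelet.

## 1. Introduction

### 1.1. Motivation

Fan, Hall, Martin and Patil (1999) proposed testing a curve estimator on targets such as

$$f(x)=f_0(x)+\gamma\{\omega(x-x_1)\},\tag{1.1}$$

where $f_0$ and $\gamma$ have $r$ bounded derivatives and $\omega$ diverges with $n$. The optimal mean squared error is of order $n^{-2r/(2r+1)}$ away from $x_1$, and of order $\rho=(\omega/n)^{2r/(2r+1)}$ at the spike. They showed that a wavelet threshold estimator with primary resolution level $p=n^{1/(2r+1)}$ attains the first rate, and comes within a logarithmic factor of the second, for $\omega=O(n^\alpha)$ and any $\alpha<1$. The amount of smoothing can therefore be chosen with only the background in mind.

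Their soft threshold estimator is a posterior mode under Laplace priors on the wavelet coefficients. There are natural ways to try to improve it. One can replace the mode by the posterior mean, which is the Bayes rule for squared error and depends smoothly on the data. One can use the whole posterior to describe uncertainty. One can also seek a better prior, such as a total variation prior or one that links neighbouring coefficients, while keeping the log-concavity that makes computation tractable.

We find the limits of this programme. Our lower bounds cover every log-concave prior, including priors that depend on $n$, $f_0$, $\gamma$ and $\omega$.

### 1.2. Bayesian estimation of a spike

An informal calculation suggests what to expect. Give a wavelet coefficient, observed with unit noise, a Laplace prior with large rate $\lambda$. A large coefficient is shrunk by about $\lambda$. For a zero coefficient the posterior mode is usually exactly zero, but a posterior draw is of size $\lambda^{-1}$ and the posterior mean is of size $\lambda^{-2}$.

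Put $\tau=1/2$ for the mean and $\tau=1$ for a draw. Coefficients at frequency $\omega$ then add $(\omega/n)\lambda^{-2/\tau}$ to the background risk. Keeping this below $p/n$ requires $\lambda^2\ge(\omega/p)^\tau$, which produces at the spike a squared bias of size

$$D(\omega)=(\omega/n)(\omega/p)^\tau,\tag{1.2}$$

or else erases the spike. We prove that no log-concave prior avoids this bias. Priors with independent coefficients suffer a further loss, because they also shrink the fine detail of the spike. That loss can be removed.

### 1.3. Main results

Suppose the background risk is $n^{-2r/(2r+1)+o(1)}$, the spike has height bounded away from zero, and $\omega=n^\alpha$. Theorems 2.1 and 2.3 show that the best worst-case pointwise risk available from a log-concave prior is $\rho+\min\{1,D(\omega)\}$, with $p=n^{1/(2r+1)}$, up to factors $n^{o(1)}$. This gives the following comparison.

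| | $\rho$ attainable up to $n^{o(1)}$ | Consistency impossible |
|---|---|---|
| Soft thresholding | $\alpha<1$ | no $\alpha<1$ |
| Posterior mean | $\alpha\le 3/(2r+3)$ | $\alpha>(4r+3)/(6r+3)$ |
| Posterior draw | $\alpha\le 1/(r+1)$ | $\alpha>(r+1)/(2r+1)$ |

We also find the exact exponents when faint spikes are allowed (Corollary 2.1) and for global error (Theorem 2.4). Theorem 2.5 extends the lower bound to arbitrary mixtures of log-concave priors that are exchangeable within resolution levels.

All results concern Normal errors of known variance and the untempered posterior. We do not determine the factors $n^{o(1)}$.

### 1.4. Background

Donoho and Johnstone (1998) showed that linear estimators are suboptimal for spatially inhomogeneous functions. Lassas, Saksman and Siltanen (2009) proposed Laplace wavelet priors for such functions. Agapiou, Dashti and Helin (2021) and Agapiou and Wang (2024) showed that these priors attain minimax global rates on certain Besov classes, where Gaussian priors cannot. Ročková and Rousseau (2024) proved local adaptivity for spike-and-slab priors, and its failure for several Gaussian process priors.

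Castillo, Schmidt-Hieber and van der Vaart (2015) showed that a Laplace posterior can behave much worse than its mode. Further lower bounds for particular priors are due to Bhattacharya, Dunson, Pati and Pillai (2016) and Agapiou, Castillo and Egels (2026). We know of no earlier bound of this kind for the whole log-concave class.

Theorem 2.2 has the form of the constrained risk inequality of Brown and Low (1996), which applies to all estimators and yields logarithmic penalties. Its proof uses the self-concordance of log-concave exponential families, which we take from the work of Bubeck and Eldan (2019) on interior point methods. Our prior is built from overlapping maximum norms, like the penalties of Zhao, Rocha and Yu (2009). It groups a coefficient with coarser ones, rather than with its descendants.

## 2. Estimators Based on Log-Concave Priors

### 2.1. Wavelet transforms

Let $n=2^J$, and identify a function with the vector of its values at the design points $i/n$, $1\le i\le n$. Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the usual inner product and norm on $\mathbb R^n$.

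Fix an integer $r\ge1$. We use an orthonormal basis $\{\psi_\ell\}$ of $\mathbb R^n$ in which each $\psi_\ell$ has a level $j=j(\ell)\in\{0,\dots,J\}$ and vanishes outside an interval $I_\ell$. For a constant $A$ not depending on $n$, we assume that:

1. $I_\ell$ has length at most $A2^{-j}$, and $\|\psi_\ell\|_\infty\le A(2^j/n)^{1/2}$;
2. an interval of length $h$ meets at most $A(1+2^jh)$ of the $I_\ell$ of level $j$, and for $j\le J-A$ the $I_\ell$ of level $j$ cover $(0,1]$;
3. if $j\ge1$, then $\psi_\ell$ is orthogonal to polynomials of degree less than $r$.

An example is the piecewise polynomial basis of Alpert, Beylkin, Coifman and Rokhlin (1993). Let $\mathcal V_j$ consist of the vectors that are polynomial, of degree less than $r$, on each dyadic interval of length $2^{-j}$. Take blockwise orthonormal bases of $\mathcal V_{j+1}\ominus\mathcal V_j$ at level $j$, and add an orthonormal basis of $\mathcal V_0$ at level 0.

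For any vector $\theta$ we write $\theta_\ell=\langle\theta,\psi_\ell\rangle$.

### 2.2. Posterior estimators for nonparametric regression

We observe $Y=f+Z$, where $Z$ is standard Normal in $\mathbb R^n$. A *log-concave prior* is a nonzero measure with density $e^{-V}$ on an affine subspace, where $V$ is convex with values in $(-\infty,\infty]$. It may be improper; the posterior is always proper. Throughout, $\hat f$ denotes either

- the posterior mean, in which case $\tau=1/2$; or
- a draw from the posterior, in which case $\tau=1$.

In the second case the risk of $\hat f$ is the expected posterior second moment about the truth.

Fix $B>0$. For $8\le\omega\le n$, let $\mathcal F(\omega,b)$ be the class of targets (1.1) such that the derivatives of $f_0$ and $\gamma$ of orders $0,\dots,r$ are bounded by $B$, $\gamma$ vanishes outside $[-1,1]$, $\|\gamma\|_\infty\ge b$, and $1/4\le x_1\le3/4$. We fix a shape $\gamma_0$, supported in $[-1,1]$, with derivative bounds $B/2$ and $\gamma_0(0)>0$, and assume $0\le b\le\gamma_0(0)/2$.

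For design points $x$ put

$$R(x)=E\{\hat f(x)-f(x)\}^2,\qquad R_0=\max_{|x-x_1|\ge1/4}R(x),\qquad R_1=\max_xR(x).$$

Let $D$ be as at (1.2), and let $\kappa=2r/(2r+1+\tau)$. The symbol $\lesssim$ denotes inequality up to a factor $n^{o(1)}$ depending only on $n,r,A,B$ and $b$.

We now define our prior. Put

$$L=\log n,\qquad s=r-L^{-1/2},\qquad \lambda_j=L(2^j/p)^{\tau/2}.$$

Write $\ell'\prec\ell$ if $j(\ell')<j(\ell)$ and the distance between $I_{\ell'}$ and $I_\ell$ is at most $L2^{-j(\ell')}$. With an empty maximum read as zero, let

$$G_\ell(\theta)=\max_{\ell'\prec\ell}2^{-(s+1/2)\{j(\ell)-j(\ell')\}}|\theta_{\ell'}|,\qquad V(\theta)=\sum_\ell\lambda_{j(\ell)}\max\{|\theta_\ell|,G_\ell(\theta)\}.\tag{2.1}$$

Since $V$ is a norm, $e^{-V}$ is proportional to a proper log-concave density. Omitting $G_\ell$ would give a Laplace prior. Its inclusion lets a large coarse coefficient release nearby fine coefficients from shrinkage.

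### 2.3. Asymptotic theory for the proposed prior

**Theorem 2.1.** *Use the prior defined by* (2.1), *with* $n^{1/(2r+1)}\le p\le n$. *Put* $\omega_x=\min(\omega,|x-x_1|^{-1})$. *Uniformly in* $p$, *in* $8\le\omega\le n$, *in* $f\in\mathcal F(\omega,b)$ *and in design points* $x$,

$$R(x)\lesssim(p/n)+\min\{1,D(\omega_x)\}^\kappa.\tag{2.2}$$

*In particular,* $R_0\lesssim p/n$. *If* $b>0$, *then also*

$$R_1\lesssim(p/n)+(\omega/n)^{2r/(2r+1)}+\min\{1,D(\omega)\}.\tag{2.3}$$

**Remark 2.1.** *What the prior knows.* The prior depends on $n,r,p$ and $\tau$. It does not depend on $B$, $b$, or the frequency, shape or location of the spike. As with thresholding, $p$ acts as the primary resolution level.

### 2.4. Lower bounds to convergence rates

We begin with an inequality valid in every dimension. It says that a very small risk in one direction must be paid for by a polynomially large risk.

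**Theorem 2.2.** *Let the prior be log-concave on* $\mathbb R^n$, *for any* $n\ge1$. *Let* $f,f'\in\mathbb R^n$ *and* $v=f'-f$, *and let* $e$ *be a unit vector with* $|\langle e,v\rangle|\ge|v|/2$. *Suppose* $e$ *and* $v$ *vanish outside a set* $\mathcal S$ *of coordinates. Define*

$$\varepsilon=E_f\langle e,\hat f-f\rangle^2,\qquad \mathcal R=\max_{g\in\{f,f'\}}E_g\sum_{x\in\mathcal S}\{\hat f(x)-g(x)\}^2.$$

*Then* $\mathcal R\ge c\min(|v|^2,\varepsilon^{-\tau})$, *where* $c>0$ *is an absolute constant.*

**Theorem 2.3.** *Let* $f_0$ *be any function, let* $\gamma$ *vanish outside* $[-1,1]$, *and let* $8\le\omega\le n$. *Put* $a^2=(\omega/n)\sum_{i\in\mathbb Z}\gamma(i\omega/n)^2$. *Consider the two targets* (1.1) *with* $x_1=1/4$ *and* $x_1=3/4$. *If the prior is log-concave and* $R_0\le p/n$ *for the first target, then for at least one of the two,*

$$R_1\ge c\min\{a^2,D(\omega)\},\tag{2.4}$$

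*where* $c>0$ *is an absolute constant.*

For fixed continuous $\gamma$ we have $a^2\to\int\gamma^2$ as $n/\omega\to\infty$. So (2.4) applies to every nonzero continuous shape, however smooth.

**Corollary 2.1.** *Let* $\omega=n^\alpha$ *with* $0<\alpha<1$, *and take suprema over* $\mathcal F(\omega,b)$. *Put*

$$\beta_0=\Big\{1+\frac{\tau}{2r+1}-(1+\tau)\alpha\Big\}_+.$$

*Among sequences of log-concave priors with* $\sup R_0\le n^{-2r/(2r+1)+o(1)}$, *the least possible value of* $\sup R_1$ *is* $n^{-\beta+o(1)}$, *where*

$$\beta=\min\Big\{\frac{2r(1-\alpha)}{2r+1},\ \beta_0\Big\}\quad\text{if }b>0,\qquad\quad \beta=\kappa\beta_0\quad\text{if }b=0.$$

*The prior* (2.1) *with* $p=n^{1/(2r+1)}$ *attains both exponents for every* $\alpha$. *If a sequence of priors as above makes the wavelet coefficients independent, then* $\sup R_1\ge n^{-\kappa\beta_0+o(1)}$ *even when* $b>0$.

**Remark 2.2.** *The critical frequencies.* The two terms in the minimum are equal at $\alpha=(1+\tau)/\{1+\tau(2r+1)\}$. When the expression in braces defining $\beta_0$ is negative, (2.4) bounds the risk away from zero. These facts give the table in Section 1.3.

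**Remark 2.3.** *The value of dependence.* Whenever $\beta_0>0$, the exponent $\kappa\beta_0$ is strictly less than the exponent for $b>0$. On $\mathcal F(\omega,b)$ with $b>0$, the prior (2.1) then improves by a power of $n$ on every Gaussian or Laplace product prior in the basis $\{\psi_\ell\}$ that is tuned to the background.

### 2.5. The case of global error

Let $M=n^{-1}E|\hat f-f|^2$ and $\zeta=(1+\tau)/(1+2\tau)$. Thus $\zeta=3/4$ for the mean and $\zeta=2/3$ for a draw. No constraint on $R_0$ is imposed here.

**Theorem 2.4.** *Fix* $f_0$, *and a Riemann integrable* $\gamma$ *that vanishes outside* $[-1,1]$ *and has* $\int\gamma^2>0$. *There is a* $c>0$ *such that* (a) *and* (b) *hold for all large* $n$ *and every log-concave prior.*

(a) *If* $\omega=n^\zeta$, *then* $M\ge cn^{-\zeta}$ *for some* $x_1\in[1/4,3/4]$.

(b) *If* $\omega=n^{2/3}$, *then for some* $x_1\in[1/4,3/4]$, *with probability exceeding* $1/4$, *the posterior gives mass less than* $3/4$ *to* $\{\theta:n^{-1/2}|\theta-f|\le cn^{-1/3}\}$.

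*Conversely, the prior* (2.1) *with* $p=\max(n^{1/(2r+1)},n^{1-\zeta})$ *has* $M\lesssim n^{-2r/(2r+1)}+n^{-\zeta}$, *uniformly in* $8\le\omega\le n$ *and* $f\in\mathcal F(\omega,0)$.

**Remark 2.4.** *Saturation.* Over spikes of all frequencies, the exponent for a log-concave posterior does not improve beyond $r=1$, and that for its mean does not improve beyond $r=2$. The lower bounds also apply to step functions with two jumps.

### 2.6. Empirical choice of the smoothing parameters

A hyperprior on the smoothing parameters generally destroys log-concavity. It does not remove the penalty if, given those parameters, all locations in a level are treated alike.

**Theorem 2.5.** *Let the prior be* $\int\pi_\eta\,H(d\eta)$, *where* $H$ *is any probability measure. Assume each* $\pi_\eta$ *is a log-concave probability measure that is invariant under interchange of any two wavelet coefficients of the same level. Let* $b>0$. *There are constants* $c,C_0>0$, *depending only on* $r,A,B,b$, *such that if* $\omega\ge C_0$ *and* $n/\omega\ge C_0$, *then for each* $f\in\mathcal F(\omega,b)$,

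$$R_0\le p/n\quad\text{implies}\quad R_1\ge c\min\{1,D(\omega)\}.$$

This covers Gaussian and Laplace series priors with arbitrary hyperpriors on the levelwise scales and the truncation level. The conclusion holds for each individual target.

## 3. Proofs

Put $k=n/\omega$, $K_j=n2^{-j}$ and $\mathcal I=[x_1-\omega^{-1},x_1+\omega^{-1}]$. The letters $c$ and $C$ denote positive constants whose values may change.

**Lemma 3.1.** *Let* $f\in\mathcal F(\omega,b)$.

(a) *If* $\ell$ *has level* $j$, *then* $|f_\ell|\le CK_j^{1/2}(w2^{-j})^r$, *where* $w=\min(\omega,2^j)$ *if* $I_\ell$ *meets* $\mathcal I$, *and* $w=1$ *otherwise.*

(b) *If* $b>0$, *and* $\omega$ *and* $k$ *exceed a sufficiently large constant, then there is an index* $\ell_*$, *of level* $j_*$, *such that* $I_{\ell_*}$ *meets* $\mathcal I$, $c\le2^{j_*}/\omega\le C$, *and* $|f_{\ell_*}|\ge c_1k^{1/2}$ *for a constant* $c_1>0$.

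**Proof.** Part (a) follows from Taylor expansion, the boundedness of $f$, and the bound $\sum_x|\psi_\ell(x)|\le CK_j^{1/2}$.

For (b), let $g=f-f_0$. Since $|\gamma|\ge b/2$ on an interval of length $b/B$, we have $|g|^2\ge ck$. At level $j$, at most $C(1+2^j/\omega)$ coefficients of $g$ are nonzero, and each is bounded by $C\min\{kK_j^{-1/2},K_j^{1/2}(\omega2^{-j})^r\}$. Level $j$ therefore contributes at most $Ck\min\{2^j/\omega,(\omega2^{-j})^{2r}\}$ to $|g|^2$.

It follows that half of $|g|^2$ comes from a bounded number of coefficients with $|j-\log_2\omega|\le C$. One of these is at least $ck^{1/2}$ in absolute value. The corresponding coefficient of $f_0$ is at most $Ck^{1/2}\omega^{-r}$, which is negligible for large $\omega$. ∎

**Proof of Theorem 2.1.** Take $n$ large, and let $\theta$ be drawn from the posterior.

*Step 1: conditional distributions.* Fix $\ell$, of level $j$. Given $Y$ and the other coefficients, $\theta_\ell$ has density proportional to

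$$h(t)=\exp\{-\tfrac12(t-Y_\ell)^2-U(t)\}.$$

Here $U$ is even and convex, with slope at least $\lambda_j$ for $t>G_\ell$. At level $j+i$, at most $CL2^i$ indices $\ell''$ satisfy $\ell\prec\ell''$. So $U$ has Lipschitz constant at most

$$\Lambda_j=\lambda_j+CL\sum_{i=1}^{J-j}2^i\lambda_{j+i}2^{-(s+1/2)i}\le CL^2e^{\sqrt L}\lambda_j\lesssim\lambda_j,$$

where we used $(1+\tau)/2-s\le L^{-1/2}$. The mode $t_\ell$ of $h$ lies between $0$ and $Y_\ell$, and within $\Lambda_j$ of $Y_\ell$.

For $u,z\ge0$, convexity gives $h(t_\ell+u+z)\le e^{-z^2/2}h(t_\ell+u)$. Also, $-\log h$ has slope at least $\lambda_j/2$ to the right of $\max(G_\ell,|Y_\ell|-\lambda_j/2)$. Both statements have mirror images on the left. On integrating, we see that with posterior probability at least $1-2ne^{-L^2/2}$, for all $\ell$,

$$|\theta_\ell-t_\ell|\le L,\qquad|\theta_\ell|\le\max(G_\ell,|Y_\ell|-\lambda_j/2)+L^2/\lambda_j.\tag{3.1}$$

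Call this event $\mathcal E$. The event $\Omega=\{\max_\ell|Z_\ell|\le L/2\}$ has probability at least $1-2ne^{-L^2/8}$. We have $E(\theta_\ell^4\mid Y)\le C(1+Y_\ell^4)$ and $|f_\ell|\le2Bn^{1/2}$. By the Cauchy–Schwarz inequality, the complements of $\mathcal E$ and $\Omega$ contribute less than any power of $n^{-1}$ to the second moments below.

On $\Omega\cap\mathcal E$,

$$|\theta_\ell-f_\ell|\le2L+\min(\Lambda_j,|f_\ell|),\tag{3.2}$$

$$|\theta_\ell|\le\max(G_\ell,|f_\ell|)+2L^2/\lambda_j.\tag{3.3}$$

To obtain (3.3), treat the cases $\lambda_j\ge L$ and $\lambda_j<L$ separately.

*Step 2: sizes of the coefficients.* Fix $x\in I_\ell$, and put $F=K_j^{1/2}\min\{1,(\omega_x2^{-j})^r\}$. We iterate (3.3). If $G_\ell>|f_\ell|$, pass to an index attaining the maximum in $G_\ell$; otherwise stop. Levels strictly decrease, so the process stops at some $\ell'$ of level $j'\le j$. Since $\tau/2\le s+1/2$,

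$$|\theta_\ell|\le2^{-(s+1/2)(j-j')}|f_{\ell'}|+2(J+1)L^2/\lambda_j.$$

If $I_{\ell'}$ meets $\mathcal I$, then summing distances along the chain gives $|x-x_1|\le2(L+A)2^{-j'}+\omega^{-1}$. Hence, whether or not $I_{\ell'}$ meets $\mathcal I$, the number $w$ attached to $\ell'$ in Lemma 3.1(a) is at most $\min(2^j,3L\omega_x)$. The same reasoning applies to $\ell$ itself. Since $2^{(r-s)J}=e^{\sqrt L}$, we conclude that on $\Omega\cap\mathcal E$,

$$|f_\ell|\lesssim F,\qquad|\theta_\ell|\lesssim F+\lambda_j^{-1}.\tag{3.4}$$

We claim that

$$\{E(\hat f_\ell-f_\ell)^2\}^{1/2}\lesssim\min(F+\lambda_j^{-1/\tau},\ 1+\lambda_j).\tag{3.5}$$

For a draw, this follows from (3.2) and (3.4). For the mean, Jensen's inequality gives the second bound, and also gives the first unless $F<\lambda_j^{-1}<1$. In that remaining case $|Y_\ell|\lesssim1$ on $\Omega$. The prior is even in $\theta_\ell$, so on $\Omega$,

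$$|E(\theta_\ell\mid Y)|=|E\{\theta_\ell\tanh(Y_\ell\theta_\ell)\mid Y\}|\le|Y_\ell|\,E(\theta_\ell^2\mid Y)\lesssim\lambda_j^{-2}.$$

This proves (3.5).

*Step 3: proof of* (2.2). Observe that

$$K_j^{-1}\lambda_j^{-2/\tau}\le p/n,\qquad K_j^{-1}(1+\lambda_j)^2\lesssim(p/n)+D(2^j).$$

At most $A$ basis vectors of each level are nonzero at $x$. Minkowski's inequality and (3.5) therefore give

$$R(x)\lesssim(p/n)+\max_j\min\{1,(\omega_x2^{-j})^{2r},D(2^j)\}.\tag{3.6}$$

With $u=2^j/\omega_x$ we have $\min\{u^{-2r},D(\omega_x)u^{1+\tau}\}\le D(\omega_x)^\kappa$, which proves (2.2). The bound on $R_0$ follows because $D(1)^\kappa\le p/n$ when $p\ge n^{1/(2r+1)}$.

*Step 4: proof of* (2.3). If $\omega$ or $k$ is below the constant in Lemma 3.1(b), then (2.3) follows from (2.2). Otherwise take $\ell_*$ from that lemma. If $2L+\Lambda_{j_*}>c_1k^{1/2}/2$, then $1\lesssim k^{-1}+D(\omega)$, and again (2.2) suffices. By (3.2) we may thus assume that $|\theta_{\ell_*}|\ge c_1k^{1/2}/2$ on $\Omega\cap\mathcal E$.

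We show that on this event,

$$|\theta_\ell-f_\ell|\lesssim1\quad\text{whenever }j=j(\ell)\ge j_*+L^{3/4}.\tag{3.7}$$

This follows from (3.2) if $2^j\le p$ or $|f_\ell|\le L$. In the remaining case $I_\ell$ meets $\mathcal I$, since otherwise Lemma 3.1(a) would give $|f_\ell|\le C$. Put $T=2^{-(s+1/2)(j-j_*)}|\theta_{\ell_*}|$. Lemma 3.1(a) gives $|f_\ell|\le Ck^{1/2}2^{-(r+1/2)(j-j_*)}$, and so

$$T\ge c\,2^{L^{1/4}}|f_\ell|\ge|Y_\ell|.$$

Next, $2\omega^{-1}+(A+L)2^{-j}\le L2^{-j_*}$. Hence $\ell_*\prec\ell$, and $\ell_*\prec\ell''$ whenever $\ell\prec\ell''$. Every maximum in (2.1) that involves $\theta_\ell$ therefore also involves $\theta_{\ell_*}$, and the latter entry dominates as long as $|\theta_\ell|\le T$. So $U$ is constant on $[-T,T]$, and $t_\ell=Y_\ell$. Now (3.7) follows from (3.1).

By (3.5) and (3.7), each of these levels contributes to $R(x)$ an amount

$$\lesssim(p/n)+\min\{(\omega2^{-j})^{2r},2^j/n\}\le(p/n)+(\omega/n)^{2r/(2r+1)}.$$

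For the other levels $D(2^j)\lesssim D(\omega)$, and we use the terms of (3.6). This proves (2.3). ∎

The lower bounds depend on the next lemma. Write $m(y)$ and $\Sigma(y)$ for the posterior mean and covariance matrix given $Y=y$, and put $\sigma_e(y)^2=e^T\Sigma(y)e$. We use two published facts.

- A density proportional to $\exp\{-|\theta|^2/2-W(\theta)\}$, with $W$ convex, has covariance matrix at most the identity (Brascamp and Lieb (1976)).
- A real random variable $X$ with a log-concave density satisfies $|E(X-EX)^3|\le2(\operatorname{Var}X)^{3/2}$ (Bubeck and Eldan (2019)).

**Lemma 3.2.** *Let the prior be log-concave, let* $y,v,e\in\mathbb R^n$, *and put* $d=m(y+v)-m(y)$. *Then* $\langle v-d,d\rangle\ge0$, *so that* $|d|\le|v|$, *and*

$$|\langle e,d\rangle|\le\sigma_e(y)\{1+2|d|+\langle v-d,d\rangle\}.\tag{3.8}$$

**Proof.** Assume $d\ne0$. After a translation, the prior has a density on a linear subspace. Projecting $y$, $v$ and $e$ onto that subspace changes nothing, so we may take it to be $\mathbb R^n$.

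The posteriors form a regular minimal exponential family with natural parameter $y$. Thus $m$ is a diffeomorphism onto an open convex set, with Jacobian $\Sigma$ (Brown (1986, Chapter 3)). For $0\le t\le1$ define

$$y_t=m^{-1}\{m(y)+td\},\qquad w_t=\dot y_t=\Sigma(y_t)^{-1}d,\qquad q(t)=\langle w_t,d\rangle.$$

Then $\int_0^1q=\langle v,d\rangle$. The Brascamp–Lieb bound gives $q\ge|d|^2$, which proves the first assertion.

Under the posterior at $y_t$, the variable $X=\langle w_t,\theta\rangle$ is log-concave with variance $q(t)$. Differentiating,

$$q'(t)=-w_t^T\Big\{\frac{d}{dt}\Sigma(y_t)\Big\}w_t=-E(X-EX)^3.$$

Hence $|(q^{-1/2})'|\le1$. With $N=q(0)^{1/2}$, this gives $q(t)\ge(N^{-1}+t)^{-2}$. Use this bound up to $t_0=(1+|d|)^{-1}$, and the bound $q\ge|d|^2$ afterwards:

$$\langle v,d\rangle\ge N-t_0^{-1}+(1-t_0)|d|^2\ge N-1-2|d|+|d|^2.$$

Finally, $|\langle e,d\rangle|\le\sigma_e(y)N$ by the Cauchy–Schwarz inequality. ∎

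**Proof of Theorem 2.2.** First we show that

$$E_f\,\sigma_e(Y)^2\le\varepsilon^\tau.\tag{3.9}$$

For a draw, this holds because a variance is at most a second moment. For the mean, $\sigma_e^2$ is the derivative of $\langle e,m\rangle$ in direction $e$. Gaussian integration by parts gives

$$E_f\,\sigma_e(Y)^2=E_f\{\langle e,Z\rangle\langle e,m(Y)-f\rangle\}\le\varepsilon^{1/2}.$$

The derivative is nonnegative, so this step is valid whenever $\varepsilon<\infty$. Note that (3.9) does not require log-concavity.

If $|v|<1$, the two-point testing bound gives $\mathcal R\ge\frac14|v|^2\Phi(-\frac12)$, where $\Phi$ is the standard Normal distribution function. If $\varepsilon^{\tau/2}>1/24$, then $\mathcal R\ge\varepsilon\ge c\varepsilon^{-\tau}$. So assume $|v|\ge1$ and $\varepsilon^{\tau/2}\le1/24$.

Apply Lemma 3.2 at $y=f+Z$. Then

$$v-d=\{m(f+Z)-f\}-\{m(f'+Z)-f'\}.$$

Let $\Delta$ be the norm of the restriction of $v-d$ to $\mathcal S$. The posterior mean has no greater risk than a draw, so in both cases $\bar\Delta=(E\Delta^2)^{1/2}\le2\mathcal R^{1/2}$. We have $|\langle e,d\rangle|\ge|v|/2-\Delta$ and $\langle v-d,d\rangle\le\langle v-d,v\rangle\le\Delta|v|$. Therefore (3.8) yields

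$$|v|/2-\Delta\le\sigma_e(f+Z)\,|v|\,(3+\Delta).\tag{3.10}$$

Taking expectations and using (3.9), we get $|v|/2-\bar\Delta\le\varepsilon^{\tau/2}|v|(3+\bar\Delta)$. Hence either $\bar\Delta\ge|v|/4$ or $\bar\Delta\ge\varepsilon^{-\tau/2}/8$. ∎

**Proof of Theorem 2.3.** Assume $a>0$. Write the targets as $f_0+g$ and $f_0+g'$. The vectors $g$ and $g'$ have disjoint supports of at most $3k$ points each, and $|g|^2=|g'|^2=ka^2$.

Apply Theorem 2.2 with $v=g'-g$, $e=g'/|g'|$, and $\mathcal S$ the union of the supports. The support of $e$ is at distance at least $1/4$ from the point $1/4$, so $\varepsilon\le3kp/n=3p/\omega$. Also, $\mathcal R$ is at most $6k$ times the larger of the two values of $R_1$. This gives (2.4). ∎

**Proof of Corollary 2.1.** Theorem 2.1 gives the upper bounds. For the lower bounds, choose $p=n^{1/(2r+1)+o(1)}$ so that $\sup R_0\le p/n$. Then $\min\{1,D(\omega)\}=n^{-\beta_0+o(1)}$. Take $f_0=0$, and put $\gamma_h(t)=h^r\gamma_0(t/h)$ for $0<h\le1$.

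Let $b>0$. Theorem 2.3 with $\gamma=\gamma_0$ gives the bound $n^{-\beta_0+o(1)}$. Next take $h=k^{-1/(2r+1)}$ and $x_1=1/2$. The shapes $\gamma_0$ and $\gamma_0+\gamma_h$ give mean vectors a bounded distance apart, whose values at $x_1$ differ by $h^r\gamma_0(0)$. The two-point bound gives $\sup R_1\ge ck^{-2r/(2r+1)}$.

Let $b=0$. Choose $h$ so that $h^{2r+1+\tau}=\min\{1,D(\omega)\}$, and put $\omega'=\omega/h$ and $k'=n/\omega'$. Then $D(\omega')\ge h^{2r}$, with equality if $h<1$. In either case $k'\to\infty$. A spike of shape $\gamma_h$ and frequency $\omega$ is also a spike of shape $h^r\gamma_0$ and frequency $\omega'$. So Theorem 2.3 gives

$$\sup R_1\ge ch^{2r}=c\min\{1,D(\omega)\}^\kappa.$$

Finally, suppose the coefficients are independent and $b>0$. We may assume $\beta_0>0$, so that the last choice of $h$ tends to zero. Lemma 3.1(b), applied to $\gamma_0\{\omega'(x-3/4)\}$, provides an index $\ell$. For one of the two targets with shapes $\gamma_0\pm\gamma_h$ and $x_1=3/4$, the square of the $\ell$th coefficient is at least $ck'h^{2r}$. For the target with shape $\gamma_0$ and $x_1=1/4$, that coefficient is zero, and is estimated with risk at most $Cp/\omega'$.

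By independence, $\hat f_\ell$ is the posterior mean or draw in a one-dimensional problem with a log-concave prior. Theorem 2.2 in dimension one gives $k'\sup R_1\ge c\min\{k'h^{2r},(\omega'/p)^\tau\}$, that is, $\sup R_1\ge ch^{2r}$. ∎

**Proof of Theorem 2.4.** Let $f$ have its spike at $1/4$. There are at least $c\omega$ spikes with disjoint supports, centred at design points in $[1/2,3/4]$. Their normalized vectors $e_i$ are orthonormal. Let $f^{(i)}$ be the corresponding targets, so that $|f^{(i)}-f|^2\sim2k\int\gamma^2$.

For (a), let $\bar M$ be the largest value of $M$ among $f$ and the $f^{(i)}$. By Bessel's inequality, $E_f\langle e_i,\hat f-f\rangle^2\le Ck\bar M$ for some $i$. Theorem 2.2 gives $n\bar M\ge c\min\{k,(k\bar M)^{-\tau}\}$. Since $k=n^{\tau/(1+2\tau)}$, either alternative implies $\bar M\ge cn^{-\zeta}$.

For (b), suppose the assertion fails with $c=\delta$. By Borell's (1974) inequality, a log-concave law that gives mass at least $3/4$ to a ball of radius $t$ has second moment at most $Ct^2$ about the centre. Thus each target $g$ has an event $\mathcal A_g$, determined by $Z$ and of probability at least $3/4$, on which

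$$E(|\theta-g|^2\mid Y=g+Z)\le C\delta^2n^{1/3}.$$

For some $i$, it follows that $E\{\sigma_{e_i}(f+Z)^2\,1_{\mathcal A_f}\}\le C\delta^2n^{-1/3}$. By Markov's inequality there is an outcome in $\mathcal A_f\cap\mathcal A_{f^{(i)}}$ at which $\sigma_{e_i}\le C\delta n^{-1/6}$. At this outcome $\Delta\le C\delta n^{1/6}$, while $|v|$ is of exact order $n^{1/6}$. This contradicts (3.10) when $\delta$ is small.

For the converse, the proportion of design points with $\omega_x\ge w$ is at most $3/w$ for $1\le w\le n$. Summing (2.2) over dyadic ranges of $\omega_x$ gives

$$M\lesssim(p/n)+\sup_{w\ge1}w^{-1}\min\{1,D(w)\}^\kappa.$$

The supremum is attained at $w=1$ or at $w=(np^\tau)^{1/(1+\tau)}$. Both values are at most $p/n$ for the stated $p$. ∎

**Proof of Theorem 2.5.** Assume $R_1<\infty$. Take $u=\psi_{\ell_*}$ from Lemma 3.1(b). For large $C_0$ there is a basis vector $e$ of the same level, supported in $\{|x-x_1|\ge1/4\}$, and it satisfies $|\langle e,f\rangle|\le Ck^{1/2}\omega^{-r}$. Choose the sign of $w=\pm(u-e)$ so that

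$$\mu=\langle w,f\rangle\ge ck^{1/2}\ge16.$$

Put $W=\langle w,Y\rangle$, which is Normal with mean $\mu$ and variance 2. Put $\varepsilon=E\langle e,\hat f-f\rangle^2$, so that $\varepsilon\le CkR_0\le Cp/\omega$.

Given $Y$, draw $\eta$ from its posterior. Under the prior $\pi_\eta$, let $\delta_\eta$ be the posterior mean of $\langle w,\theta\rangle$, and $\sigma_\eta^2$ the posterior variance of $\langle e,\theta\rangle$. The law of total variance and (3.9) give $E\sigma_\eta^2\le\varepsilon^\tau$.

Interchanging the two coefficients is the reflection $y\mapsto y-\langle w,y\rangle w$. By invariance, Lemma 3.2 applies to $\pi_\eta$ with $v=-Ww$ and $d=-\delta_\eta w$. It shows that $\delta_\eta$ lies between $0$ and $W$, and that

$$\delta_\eta\ge1\quad\text{implies}\quad1\le\sigma_\eta\{4+2(W-\delta_\eta)\}.$$

Let $\xi=\min(\mu,\varepsilon^{-\tau/2}/4)$. With probability at least $1/4$, both $W\ge\mu$ and $\sigma_\eta\le2\varepsilon^{\tau/2}$, and then $W-\delta_\eta\ge(\xi-2)_+$. In every case $W-\delta_\eta\ge-|W-\mu|$. Therefore

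$$E\langle w,f-\hat f\rangle=E(W-\delta_\eta)\ge\xi/4-2.$$

The left-hand side is at most $(CkR_1)^{1/2}$, so $kR_1\ge c\xi^2$ if $\xi\ge16$. If $\xi<16$, then $\varepsilon\ge c$, and the same conclusion follows from $\varepsilon\le CkR_1$. Hence $R_1\ge c\min\{1,k^{-1}(\omega/p)^\tau\}$, as required. ∎
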